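# About Completeness of the Calculus of Semi-limits of Set-valued Maps

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the calculus rules for the six semi-limits of a set-valued map (the Painlevé–Kuratowski, open and star limits) can be listed completely. For maps between arbitrary topological spaces they can. Five elementary groups of rules imply every valid inclusion built from these limits, closures and interiors of values, unions, intersections and complements. Validity is decidable in exponential time, and every invalid inclusion fails for maps $\mathbb Q\to2^{\mathbb Q}$. For maps between any two given nonzero normed spaces, the valid inclusions are not recursively enumerable, so no effective complete calculus exists. This holds already for the two Painlevé–Kuratowski limits nested at most three times. It persists for piecewise polyhedral maps $\mathbb R^n\to2^{\mathbb R}$ with $n$ unrestricted. For inclusions without nesting, the five groups remain complete in all nonzero normed spaces.

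**Keywords** Semi-limits · Semicontinuity · Calculus rules · Completeness · Decidability · Polyhedral maps

**Mathematics Subject Classifications (2020)** 49J53 · 54C60 · 03B45 · 03D35

## 1 Introduction

This paper has two goals. The first is to determine all calculus rules for semi-limits of set-valued maps between topological spaces. The second is to show that this task is impossible when the values lie in a normed space. The question comes from Anh, Khanh and Quy [1], who added two star limits to the Painlevé–Kuratowski limits [2] and the open limits [3]. They proved a number of rules for unions, intersections and complements, and refuted nearby statements by examples. It is natural to ask whether any rule is missing, and whether the search for proofs and counterexamples can be made mechanical.

Let $X,Y$ be topological spaces and $G:X\to2^Y$, with empty values allowed. With $U$ running over the neighborhoods of $x$ and $V$ over those of $y$, put

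$$\begin{aligned}
\mathrm{Li}\,G(x)&=\{y:\forall V\,\exists U\,\forall x'\in U,\ G(x')\cap V\ne\emptyset\},\\
\mathrm{Ls}\,G(x)&=\{y:\forall V\,\forall U\,\exists x'\in U,\ G(x')\cap V\ne\emptyset\},\\
\mathrm{Li}^*G(x)&=\{y:\exists U\,\forall x'\in U,\ y\in G(x')\},\\
\mathrm{Ls}^*G(x)&=\{y:\forall U\,\exists x'\in U,\ y\in G(x')\},\\
\mathrm{Li}^\circ G(x)&=\{y:\exists V\,\exists U\,\forall x'\in U,\ V\subset G(x')\},\\
\mathrm{Ls}^\circ G(x)&=\{y:\exists V\,\forall U\,\exists x'\in U,\ V\subset G(x')\}.
\end{aligned}$$

These are the neighborhood forms of liminf, limsup, liminf\*, limsup\*, liminfo and limsupo of [1]. Each is again a map $X\to2^Y$. Unions, intersections, complements, closures and interiors of maps are taken value by value. Then

$$\mathrm{Ls}\,G=(\mathrm{Li}^\circ G^c)^c,\quad \mathrm{Ls}^*G=(\mathrm{Li}^*G^c)^c,\quad \mathrm{Ls}^\circ G=(\mathrm{Li}\,G^c)^c,\quad \mathrm{cl}\,G=(\mathrm{int}\,G^c)^c.\tag{1}$$

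An *expression* is formed from letters $F,G,\dots$ and the constant maps $\mathbf 0\equiv\emptyset$, $\mathbf 1\equiv Y$ by the Boolean operations and the eight operators in (1). Its *depth* is the largest number of nested occurrences of these operators. An inclusion $a\subset b$ between expressions is *valid in* $(X,Y)$ if $a(x)\subset b(x)$ for all $x$, whatever maps $X\to2^Y$ are substituted for the letters.

Throughout, $\Box$ denotes any of $\mathrm{Li}^\circ$, $\mathrm{Li}^*$, $\mathrm{int}$. Consider the following rules.

- **(R1)** $\Box\mathbf 1=\mathbf 1$, $\ \Box(F\cap G)=\Box F\cap\Box G$, $\ \Box\Box G=\Box G\subset G$.
- **(R2)** $\mathrm{Li}^\circ G\subset\mathrm{Li}^*G\cap\mathrm{int}\,G$.
- **(R3)** $\mathrm{Li}^*G\subset\mathrm{Li}\,G\subset\mathrm{cl}\,G$.
- **(R4)** $\mathrm{Li}\,F\cap\mathrm{Li}^\circ G\subset\mathrm{Li}(F\cap G)\subset\mathrm{Li}\,F$.
- **(R5)** $\mathrm{Li}\,\mathrm{cl}\,G=\mathrm{Li}\,G=\mathrm{cl}\,\mathrm{Li}\,G$.

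They follow directly from the definitions, and (R3), (R4) are contained in Propositions 2 and 5 of [1]. An inclusion $a\subset b$, read as $a\cap b=a$, is *derivable* if it follows from (R1)–(R5), (1) and the laws of Boolean algebra by substitution and equational reasoning. Derivable inclusions are valid in all spaces. Our first result is the converse.

The closest earlier work belongs to modal logic. McKinsey and Tarski [4] found all laws of a single interior operator. On graphs, $\mathrm{Li}^\circ$, $\mathrm{Li}^*$ and $\mathrm{int}$ are the interior operators of the product, horizontal and vertical topologies of $X\times Y$. In our notation, van Benthem, Bezhanishvili, ten Cate and Sarenac [5] proved that (R1) and (R2) are complete for these three operators, both over all spaces and over $(\mathbb Q,\mathbb Q)$. Extensions to neighborhood frames are given in [6]. Kremer [7] showed that the horizontal and vertical operators obey further laws in $(\mathbb R,\mathbb R)$.

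These works do not treat the inner limit $\mathrm{Li}$, which defines lower semicontinuity. It distributes over neither unions nor intersections, and it cannot be expressed through the three interior operators (Example 1).

Undecidability is known for products of two preorders [8], and for topological logics with a homeomorphism and temporal operators [9]. From these papers we take the idea of counting by iterated closures. Our language has no temporal operator, and connectedness of the range takes its place.

We use the McKinsey–Tarski theorem in the following form.

**Proposition 1** ([4, 10]) *Let $P$ be a finite preordered set with an element below all others, whose open sets are the upward closed sets. Every nonempty metrizable space without isolated points admits a continuous open surjection onto $P$.*

Section 2 attaches a finite combinatorial object to each non-derivable inclusion. Section 3 turns this object into a counterexample. This gives completeness and decidability, also for statements with semicontinuity hypotheses. Section 4 proves the negative result for locally connected ranges. Section 5 treats inclusions without nesting, normed spaces and piecewise polyhedral maps.

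## 2 About Derivable Inclusions

We first check that the inner limit adds something to the language of [5].

*Example 1* ($\mathrm{Li}$ is not expressible through $\mathrm{Li}^\circ$, $\mathrm{Li}^*$, $\mathrm{int}$) Let $X=Y=\mathbb R$, $G(x)=\{x\}$ for $x\ge0$, and $G(x)=\emptyset$ for $x<0$. Then $\Box G=\mathbf 0$ and $\Box G^c=G^c$. So the family $\{\mathbf 0,G,G^c,\mathbf 1\}$ is closed under the Boolean operations and the three operators. It does not contain $\mathrm{Li}\,G$, since $\mathrm{Li}\,G(0)=\emptyset$ and $\mathrm{Li}\,G(1)=\{1\}$.

In the proofs of Sections 2 and 3, we use (1) to write all expressions with letters, $\mathbf 1$, $\cap$, complement, the operators $\Box$, and $\mathrm{Li}$. A finite set $\Sigma$ of expressions is *closed* if it contains the subexpressions of its members, and contains $\mathrm{int}(a^c)$ whenever it contains $\mathrm{Li}\,a$. Expressions of total length $n$ lie in a closed set with $O(n)$ members.

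Fix a closed set $\Sigma$. A *type* is a set $t\subset\Sigma$ such that, as far as the expressions involved belong to $\Sigma$,

$$\mathbf 1\in t,\qquad a\cap b\in t\iff a,b\in t,\qquad a^c\in t\iff a\notin t,\qquad \Box a\in t\implies a\in t.$$

We define three preorders on types.

- $t\le_\circ u$ if every member of $t$ of the form $\mathrm{Li}^\circ a$ belongs to $u$.
- $t\le_*u$ if $t\le_\circ u$ and every member of $t$ of the form $\mathrm{Li}^*a$ belongs to $u$.
- $t\le_{\rm int}u$ if $t\le_\circ u$, every member of $t$ of the form $\mathrm{int}\,a$ belongs to $u$, and every member of $u$ of the form $\mathrm{Li}\,a$ belongs to $t$.

We write $\le_\Box$ for the preorder corresponding to $\Box$.

**Definition 1** A set $W$ of types is *saturated* if the following hold for each $t\in W$.

- **(S1)** If $\Box a\in\Sigma\setminus t$, some $u\in W$ with $t\le_\Box u$ does not contain $a$.
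- **(S2)** If $\mathrm{Li}\,b\in t$, some $u\in W$ with $t\le_{\rm int}u$ contains $b$.
- **(S3)** If $\mathrm{Li}\,a\in\Sigma\setminus t$, some $u\in W$ with $t\le_*u$ contains $\mathrm{int}(a^c)$.
- **(S4)** If $\mathrm{Li}\,a\in\Sigma\setminus t$ and $\mathrm{Li}\,b\in t$, some $u\in W$ with $t\le_\circ u$ contains both $\mathrm{int}(a^c)$ and $b$.

**Proposition 2** *Let $\mathrm{Li}^\circ r$ and $e$ belong to $\Sigma$, and suppose that $\mathrm{Li}^\circ r\cap e\subset\mathbf 0$ is not derivable. Then there is a saturated set all of whose types contain $r$, and one of whose types contains $e$.*

*Proof* Expressions modulo derivable equality form a Boolean algebra. The operators act on it, and they are monotone by (R1) and (R4). Let $W$ consist of the traces on $\Sigma$ of the ultrafilters containing $\mathrm{Li}^\circ r$. These traces are types containing $r$, and one of them contains $e$.

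Fix $t\in W$ and an ultrafilter $\mathcal U$ with trace $t$. Put

$$p_\circ=\bigcap_{\mathrm{Li}^\circ a\in t}\mathrm{Li}^\circ a,\qquad p_*=p_\circ\cap\bigcap_{\mathrm{Li}^*a\in t}\mathrm{Li}^*a,\qquad p_{\rm int}=p_\circ\cap\bigcap_{\mathrm{int}\,a\in t}\mathrm{int}\,a\ \cap\bigcap_{\mathrm{Li}\,a\in\Sigma\setminus t}(\mathrm{Li}\,a)^c.$$

Each $p_\Box$ belongs to $\mathcal U$, and $\Box p_\Box=p_\Box$ by (R1), (R2) and (R5). The trace $u$ of any ultrafilter containing $p_\Box$ lies in $W$ and satisfies $t\le_\Box u$. It therefore suffices to show that, under the respective hypotheses of (S1)–(S4), the elements

$$p_\Box\cap a^c,\qquad p_{\rm int}\cap b,\qquad p_*\cap\mathrm{int}(a^c),\qquad p_\circ\cap\mathrm{int}(a^c)\cap b$$

are nonzero. If they were zero, we would obtain, respectively,

$$\begin{aligned}
&p_\Box=\Box p_\Box\subset\Box a,\\
&p_{\rm int}\subset\mathrm{int}(b^c)\subset(\mathrm{Li}\,b)^c,\\
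&p_*=\mathrm{Li}^*p_*\subset\mathrm{Li}\,p_*\subset\mathrm{Li}\,\mathrm{cl}\,a=\mathrm{Li}\,a,\\
&\mathrm{Li}\,b\cap p_\circ=\mathrm{Li}\,b\cap\mathrm{Li}^\circ p_\circ\subset\mathrm{Li}(b\cap p_\circ)\subset\mathrm{Li}\,\mathrm{cl}\,a=\mathrm{Li}\,a.
\end{aligned}$$

In each line the first term belongs to $\mathcal U$ and the last does not, a contradiction. □

## 3 Completeness for General Ranges

In Propositions 3 and 4, $W$ is a nonempty saturated set, and $Y$ is a nonempty metrizable space without isolated points which is zero-dimensional, i.e., has a base of clopen sets.

For $t\in W$, let ${\uparrow}t=\{u\in W:t\le_{\rm int}u\}$. A function $f:Y\to W$ is a *coloring* if

$$f(V\setminus\{y\})={\uparrow}f(y)\quad\text{for each $y\in Y$ and all sufficiently small neighborhoods $V$ of $y$.}\tag{2}$$

**Proposition 3** *For $y\in Y$ and $t\in W$, there is a coloring $f_{y,t}$ with range ${\uparrow}t$ and $f_{y,t}(y)=t$.*

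*Proof* Choose a base $Y=K_0\supsetneq K_1\supsetneq\cdots$ of clopen neighborhoods of $y$. Preorder ${\uparrow}t\times\{0,1\}$ by applying $\le_{\rm int}$ to the first coordinate. By Proposition 1, each $K_n\setminus K_{n+1}$ has a continuous open surjection $\varphi_n$ onto this set. Let $f$ be the first coordinate of $\varphi_n$ on $K_n\setminus K_{n+1}$, and put $f(y)=t$.

Condition (2) is clear at $y$. A small neighborhood of $z\in K_n\setminus K_{n+1}$ is mapped by $\varphi_n$ onto ${\uparrow}f(z)\times\{0,1\}$. Thus $f$ takes exactly the values in ${\uparrow}f(z)$ there, each at least twice. This gives (2) at $z$. □

We now build a parameter space out of colorings. The difficulty is that $y\in\mathrm{Li}\,b(x)$ forces all nearby values $b(x')$ to meet a given neighborhood of $y$, although $\mathrm{Li}\,b(x')$ need not meet it. Each parameter will therefore carry a finite list of such inherited obligations.

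**Proposition 4** *There are a Hausdorff space $X$, which can be taken to be $\mathbb Q$ if $Y=\mathbb Q$, and an interpretation of the letters as maps $X\to2^Y$, with the following properties.*

(i) *If $a$ belongs to all types of $W$, then $a(x)=Y$ for all $x$.*

(ii) *For each $t\in W$, there is $(x,y)$ such that $t=\{a\in\Sigma:y\in a(x)\}$, and $a(x)=Y$ whenever $\mathrm{int}\,a\in t$.*

*Proof* **Step 1: a preliminary space.** Let $\mathcal B$ be a Boolean algebra of clopen sets which is a base of $Y$, countable if $Y=\mathbb Q$. Fix the colorings $f_{y,t}$. Let $\mathcal C$ consist of the functions which agree with one of them on each piece of some finite partition of $Y$ into members of $\mathcal B$. Since (2) is local, all members of $\mathcal C$ are colorings.

An *$f$-witness* of a pair $(K,b)\in\mathcal B\times\Sigma$ is a point $z\in K$ with $b\in f(z)$. By (2), a pair with one $f$-witness has infinitely many. By (2) and (S2),

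$$\text{if } \mathrm{Li}\,b\in f(z)\text{ and }z\in K\in\mathcal B,\text{ then }(K,b)\text{ has an $f$-witness.}\tag{3}$$

Let $X_0$ be the set of all $(f,\Phi)$, where $f\in\mathcal C$ and $\Phi$ is a finite set of pairs having $f$-witnesses. Give $X_0$ the topology generated by the sets

$$\begin{aligned}
O_1(K,a)&=\{(f,\Phi):\mathrm{Li}^\circ a\in f(z)\text{ for all }z\in K\},\\
O_2(z,a)&=\{(f,\Phi):\mathrm{Li}^*a\in f(z)\},\\
O_3(K,b)&=\{(f,\Phi):(K,b)\in\Phi,\text{ or }\mathrm{Li}\,b\in f(z)\text{ for some }z\in K\},
\end{aligned}$$

where $K\in\mathcal B$, $z\in Y$, and the displayed expressions belong to $\Sigma$. For $a\in\Sigma$, define $[a]:X_0\to2^Y$ by

$$[a](f,\Phi)=\{y:a\in f(y)\}.$$

We show that $[\,\cdot\,]$ commutes with all operations, as long as the result is in $\Sigma$. For the Boolean operations this follows from the definition of a type. For $\mathrm{int}$ it follows from (2) and (S1). For the three limits, fix $x=(f,\Phi)$ and $y\in Y$.

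**Step 2: limits that belong to $f(y)$.** If $\mathrm{Li}^\circ a\in f(y)$, choose $K\in\mathcal B$ with $y\in K$ and $f(K)\subset{\uparrow}f(y)$. Then $O_1(K,a)$ is a neighborhood of $x$ on which all values of $[a]$ contain $K$. So $y\in\mathrm{Li}^\circ[a](x)$.

If $\mathrm{Li}^*a\in f(y)$, the neighborhood $O_2(y,a)$ shows that $y\in\mathrm{Li}^*[a](x)$.

If $\mathrm{Li}\,a\in f(y)$ and $y\in K\in\mathcal B$, then $O_3(K,a)$ is a neighborhood of $x$. All values of $[a]$ on it meet $K$, by (3) and the definition of $X_0$. So $y\in\mathrm{Li}[a](x)$.

**Step 3: producing nearby parameters.** Let $N$ be an intersection of finitely many generating sets containing $x$. Call the points $z$ occurring in its sets $O_2$ *marked*. Call the pairs $(K,b)$ occurring in its sets $O_3$ *requests*, and let $\Psi$ be the set of requests. Every request has an $f$-witness. The *cells* are the atoms of the finite Boolean algebra generated by all sets $K$ occurring in the description of $N$.

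For $g\in\mathcal C$, the pair $(g,\Psi)$ belongs to $X_0$ and to $N$ provided that

- (a) for each $z'\in Y$, some $z$ in the same cell satisfies $f(z)\le_\circ g(z')$;
- (b) $f(z)\le_*g(z)$ for each marked $z$;
- (c) each request has a $g$-witness.

These conditions take care of the sets $O_1$, $O_2$ and $O_3$, respectively.

**Step 4: $\Box a\notin f(y)$, where $\Box$ is $\mathrm{Li}^\circ$ or $\mathrm{Li}^*$.** Take $u$ from (S1) for $t=f(y)$, and let $N$ be as above. Choose for each request an $f$-witness different from $y$. Let $J$ be the finite set of these witnesses and the marked points.

If $\Box=\mathrm{Li}^\circ$, take $z\notin J$ in the cell of $y$ and in any prescribed neighborhood of $y$. If $\Box=\mathrm{Li}^*$, take $z=y$. Choose $R\in\mathcal B$ inside the cell of $y$, with $z\in R$ and $R\cap J\subset\{z\}$. Let $g=f_{z,u}$ on $R$ and $g=f$ elsewhere.

Conditions (a)–(c) hold, so $(g,\Psi)\in N$. Moreover $z\notin[a](g,\Psi)$. Hence $y\notin\Box[a](x)$.

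**Step 5: $\mathrm{Li}\,a\notin f(y)$.** Choose for each pair in $\Phi$ an $f$-witness different from $y$. Take $V\in\mathcal B$ containing $y$ and none of these witnesses, with $f(V)\subset{\uparrow}f(y)$. Then $\mathrm{Li}\,a\notin f(z)$ for all $z\in V$. We show that every $N$ as in Step 3 contains a parameter at which $[a]$ misses $V$.

Partition $V$ into finitely many nonempty sets $R\in\mathcal B$, each lying in one cell and containing at most one marked point. Choose $z_R\in R$, taking the marked point if there is one. On $R$, replace $f$ by $f_{z_R,u}$, where $u$ is given by (S3) for $t=f(z_R)$.

Call a request $(K,b)$ *urgent* if it has no $f$-witness outside $V$. An urgent request is not in $\Phi$, so $\mathrm{Li}\,b\in f(z)$ for some $z\in K$. This point $z$ lies in $V$, since otherwise (3) would apply to $K\setminus V$. Let $u'$ be given by (S4) for $t=f(z)$.

Choose a nonempty $R'\in\mathcal B$ without marked points, contained in $V$ and in the cell of $z$. In particular $R'\subset K$. As $Y$ has no isolated points, the sets $R'$ for different urgent requests can be taken disjoint. On each $R'$, change the function once more, to $f_{z',u'}$ for some $z'\in R'$.

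The resulting $g\in\mathcal C$ satisfies (a) and (b), by the relations in (S3) and (S4). Urgent requests have the witnesses $z'$, and the other requests keep their witnesses outside $V$. Thus $(g,\Psi)\in N$. Every type in $g(V)$ contains $\mathrm{int}(a^c)$, so $[a](g,\Psi)\cap V=\emptyset$. Hence $y\notin\mathrm{Li}[a](x)$.

Interpret each letter $G\in\Sigma$ as $[G]$. By induction, each $a\in\Sigma$ has the value $[a]$. This gives (i) on $X_0$, and (ii) with $x=(f_{y,t},\emptyset)$.

**Step 6: improving the parameter space.** Let $\pi:X\to X_0$ be a continuous open surjection. A set $S$ is a neighborhood of $\pi(x)$ if and only if $\pi^{-1}(S)$ is a neighborhood of $x$. So composition with $\pi$ commutes with all operations and preserves (i) and (ii). Suitable surjections are classical (cf. [11, 12]), and we describe them briefly.

Let $X$ be the set of eventually constant sequences in $X_0$, and let $\pi$ be the eventual value. A basic open set prescribes finitely many terms and requires $\pi$ to lie in an open subset $N$ of $X_0$. Its image is $N$. Thus $X$ is Hausdorff, and $\pi$ is continuous, open and onto.

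If $Y=\mathbb Q$, then $X_0$ is countable and has a countable base $\mathcal N$ closed under finite intersections. For each $x\in X_0$, fix a decreasing neighborhood base $(N^x_n)$ in $\mathcal N$. Let $X'$ consist of the sequences $(x_n,N_n)$ in $X_0\times\mathcal N$ for which there is $x$ with $x\in N_n$ for all $n$, and $(x_n,N_n)=(x,N^x_n)$ for all large $n$. Let $\pi$ assign this unique $x$.

As a subspace of a countable product of discrete spaces, $X'$ is metrizable, and it is countable. A nonempty cylinder given by the first $m$ terms has image $N_1\cap\dots\cap N_m$. Hence $\pi$ is continuous, open and onto. Finally, $X'\times\mathbb Q$ is countable, metrizable and without isolated points, so it is homeomorphic to $\mathbb Q$ by Sierpiński's theorem [13]. Compose its projection onto $X'$ with $\pi$. □

**Theorem 1** *Let $Y_0$ be any nonempty zero-dimensional metrizable space without isolated points. For an inclusion $a\subset b$, the following are equivalent.*

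(i) *It is derivable from* (R1)–(R5).

(ii) *It is valid in all pairs of topological spaces.*

(iii) *It is valid in $(X,Y_0)$ for all Hausdorff spaces $X$.*

(iv) *It is valid in $(\mathbb Q,\mathbb Q)$.*

*These conditions can be decided in time $2^{O(n)}$, where $n$ is the length of the inclusion.*

*Proof* Clearly (i) implies (ii), and (ii) implies (iii) and (iv). Put $e=a\cap b^c$ and take a closed $\Sigma$ with $O(n)$ members containing $e$ and $\mathrm{Li}^\circ\mathbf 1$. If (i) fails, Proposition 2 shows that $e$ belongs to a type of some saturated set. If $e$ belongs to such a type, Proposition 4 shows that (iii) and (iv) fail. This proves the equivalence, and identifies non-derivability with the existence of such a type.

To decide the latter, we use elimination of types as in [14]. Start with all types, and repeatedly delete a type that violates one of (S1)–(S4) relative to the remaining set. No member of a saturated set is ever deleted, so the process ends with the largest saturated set. Its running time is polynomial in $2^{|\Sigma|}$. □

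Inner and outer semicontinuity at $\bar x$, their star versions, and inner and outer openness all have the form $a(\bar x)\subset b(\bar x)$, that is, $(a^c\cup b)(\bar x)=Y$. Finitely many such conditions merge into one by intersection. The next theorem therefore decides all statements of the kind found in Propositions 6–8 of [1], with hypotheses at the point or on the whole space. Berge upper semicontinuity is not among the conditions covered.

**Theorem 2** *Let $r,s,a$ be expressions, and consider the statement*

$$\big[\,r(x)=Y\text{ for all }x\in X,\ \text{ and }\ s(\bar x)=Y\,\big]\implies a(\bar x)=Y.$$

*It holds for all topological spaces, maps and points $\bar x$ if and only if $\mathrm{Li}^\circ r\cap\mathrm{int}\,s\subset a$ is derivable. Otherwise it has a counterexample with $X=Y=\mathbb Q$.*

*Proof* The hypotheses give $(\mathrm{Li}^\circ r\cap\mathrm{int}\,s)(\bar x)=Y$, so derivability is sufficient. If the inclusion is not derivable, apply Proposition 2 with $e=\mathrm{int}\,s\cap a^c$. Proposition 4, with $Y=\mathbb Q$ and a type containing $e$, gives the counterexample. □

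The following two examples explain the choice of spaces in Theorem 1(iii).

*Example 2* ("Hausdorff" cannot be replaced by "metrizable" when $Y_0$ is the Cantor set) The inclusion

$$\mathrm{int}\,\mathrm{Li}^*G\subset\mathrm{cl}\,\mathrm{Li}^\circ\,\mathrm{cl}\,G$$

is valid if $X$ is first countable and $Y$ is a Baire space. Indeed, let $(U_n)$ be a neighborhood base at $x$. A nonempty open $V\subset\mathrm{Li}^*G(x)$ is covered by the closed sets $\bigcap_{x'\in U_n}\mathrm{cl}\,G(x')$. One of them has an interior point in $V$, and that point lies in $\mathrm{Li}^\circ\,\mathrm{cl}\,G(x)$.

In $(\mathbb Q,\mathbb Q)$, enumerate $\mathbb Q=\{q_1,q_2,\dots\}$ and put $G(x)=\{q_n:n|x|<1\}$. At $x=0$, the left side is $\mathbb Q$ and the right side is empty.

*Example 3* (zero-dimensionality cannot be dropped) If $Y$ is locally connected, then

$$\mathrm{Li}\,G\cap\mathrm{Li}\,G^c\subset\mathrm{Li}(\mathrm{cl}\,G\cap\mathrm{cl}\,G^c),$$

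because a connected set meeting $G(x)$ and its complement meets the boundary of $G(x)$. In $(\mathbb Q,\mathbb Q)$, the inclusion fails at $x=y=0$ for $G(x)=\{y:y<\sqrt2\,x\}$.

## 4 Incompleteness for Locally Connected Ranges

One might hope to obtain a complete calculus for locally connected ranges by adding a few rules like that of Example 3. The consequences of any effective system of rules form a recursively enumerable set. We show that the valid inclusions do not.

By a *machine* we mean a program with four counters $n_1,\dots,n_4$, initially zero, and finitely many states. These include an initial state $\iota$ and a different final state $\omega$. Each state $q\ne\omega$ has one instruction, of one of the forms

- increase $n_j$ by one and go to $q'$;
- if $n_i=n_j$, go to $q'$, and otherwise go to $q''$.

The states $q,q',q''$ in an instruction are distinct.

Halting of two-counter machines started with empty counters is undecidable [15]. Representing their counters as $n_1-n_2$ and $n_3-n_4$ turns them into machines in our sense. Distinctness of states is arranged by inserting auxiliary states that increase $n_1$ and then $n_2$. Hence the set of machines that do not halt is not recursively enumerable.

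We represent counter values by triples of germs of closed subsets of $X$. Two sets have the same *germ* at $x$ if they agree near $x$. The Boolean operations and closure act on germs. For a triple $z=(A,B,C)$ of germs of closed sets, put

$$\sigma z=\big(B,\ C,\ \mathrm{cl}((A\cap B)\setminus C)\big).$$

Call $z$ *proper* if $A\setminus(B\cup C)$ is not the empty germ. For expressions, put correspondingly

$$\sigma(A,B,C)=\big(B,\ C,\ \mathrm{Ls}(A\cap B\cap C^c)\big),\qquad \nu(A,B,C)=\mathrm{Ls}(A\cap B^c\cap C^c),$$

$$\langle a=b\rangle=\big(\mathrm{Ls}((a\cap b^c)\cup(b\cap a^c))\big)^c.$$

Thus $y\in\langle a=b\rangle(x)$ means that the graphs of $a$ and $b$ agree near $(x,y)$. For triples, $\langle Z=Z'\rangle$ denotes the intersection over the three components.

A map $F$ is *flat at* $(x,y)$ if its graph meets some open box $U\times V\ni(x,y)$ in a set $S\times V$, with $S$ closed in $U$. The germ of $S$ at $x$ is then called the germ of $F$ at $(x,y)$. Flatness and the germ are unchanged when $y$ moves within $V$.

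**Proposition 5** *The following assertions are true.*

(i) *If $F$ is flat at $(x,y)$, then $y\in\big(\langle F=\mathrm{Ls}\,F\rangle\cap\langle F^c=\mathrm{Li}\,F^c\rangle\big)(x)$. The converse holds if $Y$ is locally connected.*

(ii) *Let $Z,Z'$ be triples of maps flat at $(x,y)$, with germs $z,z'$. Then $y\in\langle Z'=Z\rangle(x)$ if and only if $z'=z$; $\ y\in\langle Z'=\sigma Z\rangle(x)$ if and only if $z'=\sigma z$; and $y\in\nu Z(x)$ if and only if $z$ is proper.*

(iii) *If $z,\sigma z,\dots,\sigma^nz$ are proper, then they are pairwise distinct.*

*Proof* Suppose that the graph of a map meets an open box $U\times V$ in $S\times V$, where $S\subset U$ is arbitrary. Then the graphs of its limits $\mathrm{Ls}$ and $\mathrm{Li}$ meet the box in $(U\cap\mathrm{cl}\,S)\times V$ and $\mathrm{int}\,S\times V$. This gives (ii) and the first part of (i).

For the converse, choose an open box $U\times V\ni(x,y)$, with $V$ connected, on which $F=\mathrm{Ls}\,F$ and $F^c=\mathrm{Li}\,F^c$. Both limits have closed values. Hence, for $x'\in U$, the set $F(x')\cap V$ is clopen in $V$, and equals $\emptyset$ or $V$. So the graph meets the box in some $S\times V$. The set $S$ is closed in $U$ because $\mathrm{Ls}\,F$ has a closed graph.

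For (iii), the union of the components of $\sigma(A,B,C)$ is $B\cup C$. If $(A,B,C)$ is proper, this is strictly smaller than $A\cup B\cup C$. □

Fix a machine $M$. For each state $q$, take a letter $D_q$ and four triples of letters $Z_{q1},\dots,Z_{q4}$. The letter $D_q$ marks the region where the state is $q$, and the triples hold the counters there. Put $Z'_{qj}=\sigma Z_{qj}$ if the instruction of $q$ increases $n_j$, and $Z'_{qj}=Z_{qj}$ otherwise.

For an increasing instruction, let $g_{qq'}=\mathbf 1$. For a test, let $g_{qq'}=\langle Z_{qi}=Z_{qj}\rangle$ and $g_{qq''}=g_{qq'}^c$. In all other cases, let $g_{qp}=\mathbf 0$. Define

$$\begin{aligned}
T_{qp}&=g_{qp}\cap\bigcap_j\langle Z_{pj}=Z'_{qj}\rangle,\\
H_q&=\langle D_q=\mathbf 1\rangle\cap\bigcap_j\nu Z_{qj}\cap\bigcap_F\big(\langle F=\mathrm{Ls}\,F\rangle\cap\langle F^c=\mathrm{Li}\,F^c\rangle\big),
\end{aligned}$$

where $F$ runs over the twelve letters in $Z_{q1},\dots,Z_{q4}$. Further, put

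$$E=\bigcap_qD_q^c,\qquad I=D_\iota\cap\bigcap_j\langle Z_{\iota j}=Z_{\iota1}\rangle,$$

$$H=E^c\cap\bigcap_q(D_q^c\cup H_q)\cap\bigcap_{q\ne p}(D_q^c\cup D_p^c\cup T_{qp}\cup T_{pq}).$$

The inclusion associated with $M$ is

$$\mathrm{Li}(I\cup E)\cap\mathrm{Li}(D_\omega\cup E)\subset\mathrm{Li}(H^c).\tag{4}$$

It is computable from $M$, has depth three, and contains no operators other than $\mathrm{Li}$ and $\mathrm{Ls}$.

**Theorem 3**

(i) *If $M$ does not halt, then* (4) *is valid in $(X,Y)$ for every topological space $X$ and every locally connected space $Y$.*

(ii) *If $M$ halts, then* (4) *is not valid in $(X,Y)$ whenever $X$ is nonempty, metrizable and without isolated points, and $Y$ is metrizable and not discrete.*

*Consequently, let $\mathcal K$ be a class of pairs $(X,Y)$ with $Y$ locally connected, containing at least one pair as in* (ii). *The inclusions of depth at most three in $\mathrm{Li}$, $\mathrm{Ls}$ and the Boolean operations that are valid throughout $\mathcal K$ do not form a recursively enumerable set.*

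*Proof* (i) Suppose that (4) fails at $(x_0,y_0)$. Since $y_0\notin\mathrm{Li}(H^c)(x_0)$, there is a connected open $V\ni y_0$ such that every neighborhood of $x_0$ contains a point $x$ with $V\subset H(x)$. Using the left side of (4), fix such an $x$ for which $V$ also meets $(I\cup E)(x)$ and $(D_\omega\cup E)(x)$. As $H\cap E=\mathbf 0$, the set $V$ meets $I(x)$ and $D_\omega(x)$.

A *configuration* is a tuple $(q,z_1,\dots,z_4)$ consisting of a state and four proper triples of germs at $x$. One configuration *leads to* another if the instruction of its state transforms it into the other, with $\sigma$ as the increase and equality of triples as the test. A configuration leads to at most one configuration, and to none if its state is $\omega$. Call it *terminating* if it reaches the state $\omega$ in finitely many steps, possibly zero. If one configuration leads to another, then both or neither are terminating.

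The sets $V\cap D_q(x)$ cover $V$. Let $y\in V\cap D_q(x)$. Then $y\in H_q(x)$, so $y$ is interior to $D_q(x)$. By Proposition 5, the triples $Z_{qj}$ are flat at $(x,y)$, and their germs form a configuration $\gamma_q(y)$ with state $q$. This configuration is locally constant in $y$. If also $y\in D_p(x)$ with $p\ne q$, then $y\in(T_{qp}\cup T_{pq})(x)$. By Proposition 5(ii), one of $\gamma_q(y),\gamma_p(y)$ then leads to the other.

Whether $\gamma_q(y)$ is terminating is therefore independent of $q$ and locally constant in $y$. It is terminating at the points of $V\cap D_\omega(x)$, and hence everywhere on the connected set $V$. At a point of $V\cap I(x)$ we obtain a terminating configuration $(\iota,z,z,z,z)$.

Along its run, the $j$th triple is $\sigma^{n_j}z$, where $n_j$ is the number of times it has been increased. If $n$ is the largest exponent reached, then all of $z,\dots,\sigma^nz$ occur in the run. They are proper, hence distinct by Proposition 5(iii). So every test has the same outcome as in the run of $M$, and $M$ halts.

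(ii) Let $M$ pass through the states $q_0=\iota,\dots,q_\ell=\omega$, with counter values $n_{kj}\le\ell$ at time $k$.

We use a finite piece of the Rieger–Nishimura ladder (see [16]). Order $P=\{0,\dots,\ell+2\}\cup\{\infty\}$ by letting $i\preceq m$ if $i=m$ or $i\ge m+2$. Its least element is $\infty$. For finite $m$, the closure of $\{m\}$ is $S_m=\{m\}\cup\{i\in P:i\ge m+2\}$, and

$$(S_m\cap S_{m+1})\setminus S_{m+2}=\{m+3\}\quad(m<\ell),\qquad S_m\setminus(S_{m+1}\cup S_{m+2})=\{m\}\quad(m\le\ell).\tag{5}$$

Fix $x_0\in X$. Choose pairwise disjoint nonempty open sets $U_1,U_2,\dots$ such that $x_0\notin\mathrm{cl}\,U_n$ and every neighborhood of $x_0$ contains almost all $U_n$. Proposition 1 gives continuous open surjections $\varphi_n:U_n\to P$. Pick $x_n\in\varphi_n^{-1}(\infty)$ and put $S_m^n=\varphi_n^{-1}(S_m)$.

Taking preimages under $\varphi_n$ commutes with closure in $U_n$, and $\varphi_n$ maps every neighborhood of $x_n$ in $U_n$ onto $P$. Let $z_m$ be the germ of $(S^n_m,S^n_{m+1},S^n_{m+2})$ at $x_n$. By (5), the triples $z_0,\dots,z_\ell$ are proper, and $\sigma z_m=z_{m+1}$ for $m<\ell$. In particular, they are distinct.

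Let $y_0$ be a non-isolated point of $Y$, and let $d$ be a compatible metric. Put

$$V_{nk}=\{y:|n\,d(y,y_0)-k|<1\}\quad(0\le k<\ell),\qquad V_{n\ell}=\{y:n\,d(y,y_0)>\ell-1\}.$$

For each $n$ these open sets cover $Y$, and two different ones can meet only if their indices are consecutive.

Let the graph of $D_q$ be the union of the boxes $U_n\times V_{nk}$ with $q_k=q$. These boxes are disjoint, since consecutive states differ. On such a box, let the graphs of the components of $Z_{qj}$ be

$$S^n_m\times V_{nk},\qquad S^n_{m+1}\times V_{nk},\qquad S^n_{m+2}\times V_{nk},\qquad\text{where }m=n_{kj}.$$

Outside the graph of $D_q$, let these graphs be empty.

For $y\in V_{nk}$, the triple $Z_{q_kj}$ is flat at $(x_n,y)$, with germ $z_{n_{kj}}$. Proposition 5 gives $V_{nk}\subset H_{q_k}(x_n)$ and $V_{nk}\cap V_{n,k+1}\subset T_{q_kq_{k+1}}(x_n)$. Hence $H(x_n)=Y$ for all $n$, and $\mathrm{Li}(H^c)(x_0)=\emptyset$.

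On the other hand, $E(x)=Y$ for $x\notin\bigcup_nU_n$, and $y_0\in I(x)$ for $x\in\bigcup_nU_n$. So $y_0\in\mathrm{Li}(I\cup E)(x_0)$. Each $y\ne y_0$ lies in $V_{n\ell}$ for all large $n$, and hence in $(D_\omega\cup E)(x)$ for all $x$ near $x_0$. Since $y_0$ is not isolated, $y_0\in\mathrm{Li}(D_\omega\cup E)(x_0)$. Thus (4) fails.

Finally, (4) is valid throughout $\mathcal K$ exactly when $M$ does not halt. An enumeration of the valid inclusions would therefore enumerate the machines that do not halt. □

*Remark 1* Complements can be removed from (4) if the open limits are allowed. Use (1) to move all complements onto letters, and replace each $G^c$ by a new letter $G'$. Intersect the left side with all $\mathrm{Li}^\circ(G\cup G')$, and add all $\mathrm{Ls}(G\cap G')$ to the right side. If the new inclusion fails at $(x,y)$, then the graphs of $G'$ and $G^c$ agree near $(x,y)$. All operators are local, so the old inclusion fails there too. Conversely, a counterexample to the old inclusion gives one to the new, with $G'=G^c$.

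## 5 Particular Cases

### 5.1 Inclusions Without Nesting

The rules in Propositions 2 and 5 of [1] have depth one, and the variants refuted in Examples 7–10 there fail on the real line. The next result shows that, at this depth, the real line always suffices.

**Theorem 4** *Let $X$ and $Y$ be non-discrete metrizable spaces. An inclusion of depth at most one is valid in $(X,Y)$ if and only if it is derivable.*

*Proof* By Theorem 1, it suffices to transfer to $(X,Y)$ a counterexample $G_1,\dots,G_n:X'\to2^{Y'}$ at a point $(x',y')$. Encode these maps by the function $\chi:X'\times Y'\to\Gamma=\{0,1\}^n$ whose components are the indicators of their graphs. For $\Delta\subset\Gamma$, let $G_\Delta$ have graph $\chi^{-1}(\Delta)$. Every expression of depth zero equals $G_\Delta$ for a set $\Delta$ depending only on the expression.

Let $\gamma_0=\chi(x',y')$. Let $\Gamma_1,\Gamma_2,\Gamma_3$ be the sets of those $\gamma$ for which $y'$ belongs to $\mathrm{cl}\,G_{\{\gamma\}}(x')$, $\mathrm{Ls}^*G_{\{\gamma\}}(x')$, $\mathrm{Ls}\,G_{\{\gamma\}}(x')$, respectively. Let

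$$\mathcal M=\{\Delta\subset\Gamma_3:y'\in\mathrm{Ls}^\circ G_\Delta(x')\}.$$

The operators $\mathrm{cl}$, $\mathrm{Ls}^*$, $\mathrm{Ls}$ distribute over finite unions, and $\chi$ takes its values in $\Gamma_3$ near $(x',y')$. Together with (1), this shows that the data $(\gamma_0,\Gamma_1,\Gamma_2,\Gamma_3,\mathcal M)$ determine whether $y'\in a(x')$, for every $a$ of depth at most one.

We have $\gamma_0\in\Gamma_1\cap\Gamma_2$ and $\Gamma_1\cup\Gamma_2\subset\Gamma_3$. The family $\mathcal M$ is closed under supersets within $\Gamma_3$. Since $\mathrm{int}\,G\subset\mathrm{Ls}^\circ G\subset\mathrm{Ls}^*G$, it contains $\Gamma_1$, and each of its members meets $\Gamma_2$.

Take non-isolated points $x_0\in X$ and $y_0\in Y$. For $\Delta\in\mathcal M$ and $\gamma\in\Delta\cap\Gamma_2$, choose a function $h_{\Delta,\gamma}:Y\to\Delta$ which equals $\gamma$ at $y_0$ and takes all values of $\Delta$ in every neighborhood of $y_0$. Assign one of these finitely many functions to each $x\in X$, so that $x_0$ receives $h_{\Gamma_1,\gamma_0}$ and every function is used in every neighborhood of $x_0$. Both choices can be made by splitting a convergent sequence of distinct points into subsequences.

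This defines a function $X\times Y\to\Gamma$, and so $n$ maps $X\to2^Y$. At $(x_0,y_0)$ they have the same $\gamma_0$ and $\Gamma_1$. They have the same $\Gamma_2$ and $\Gamma_3$, because $\Gamma_3\in\mathcal M$. Finally, $y_0\in\mathrm{Ls}^\circ G_\Delta(x_0)$ holds for the new maps exactly when $\Delta$ contains a member of $\mathcal M$. So all the data are preserved, and the inclusion fails at $(x_0,y_0)$. □

Example 3 shows that Theorem 4 does not extend to depth two.

### 5.2 Normed Spaces and Piecewise Polyhedral Maps

Nonzero normed spaces are locally connected and have no isolated points. Theorems 3 and 4 therefore give the following.

**Corollary 1** *Let $X,Y$ be nonzero normed spaces, for instance $X=Y=\mathbb R$. Every inclusion of depth at most one that is valid in $(X,Y)$ is derivable from* (R1)–(R5). *No effective system of rules proves exactly the inclusions valid in $(X,Y)$, even among those of depth at most three built from $\mathrm{Li}$, $\mathrm{Ls}$ and the Boolean operations.*

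We do not know whether validity at depth two is decidable in these spaces.

The maps used for Theorem 3(ii) oscillate infinitely often. This can be avoided if the dimension of the parameter space is allowed to grow. Call a map *piecewise polyhedral* if its graph is a finite Boolean combination of closed half-spaces.

**Theorem 5** *The inclusions of depth at most three in $\mathrm{Li}$, $\mathrm{Ls}$ and the Boolean operations that hold for all $n$ and all piecewise polyhedral maps $\mathbb R^n\to2^{\mathbb R}$ do not form a recursively enumerable set.*

*Proof* By Theorem 3(i), it suffices to refute (4) by piecewise polyhedral maps when $M$ halts. Keep the notation $\ell,q_k,n_{kj},S_m$ from the proof of Theorem 3(ii). For $0\le m\le\ell+2$, put

$$L_m=\{\xi=(\xi_0,\dots,\xi_{\ell+2})\in\mathbb R^{\ell+3}:\ \xi_i=0\text{ for }i\notin S_m,\ \ \xi_i\xi_{i+1}=0\text{ for }0\le i\le\ell+1\}.$$

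Each $L_m$ is a finite union of coordinate subspaces. For $m<\ell$,

$$(L_m\cap L_{m+1})\setminus L_{m+2}=\{\xi\in L_{m+3}:\xi_{m+3}\ne0\},$$

and the closure of this set is $L_{m+3}$. For $m\le\ell$, the nonzero points of the $m$th axis lie in $L_m\setminus(L_{m+1}\cup L_{m+2})$. Hence the germs of $(L_m,L_{m+1},L_{m+2})$ at the origin, $0\le m\le\ell$, are proper, and $\sigma$ takes each to the next. They are distinct by Proposition 5(iii).

Let $X=\mathbb R^{\ell+3}\times\mathbb R$, with points $(\xi,s)$. In the part of $X\times\mathbb R$ where $s>0$, define open sets

$$\Omega_0=\{y<s\},\qquad \Omega_k=\{|y-ks|<s\}\quad(0<k<\ell),\qquad \Omega_\ell=\{y>(\ell-1)s\}.$$

They cover this part, and only consecutive ones meet. Let the graph of $D_q$ be the union of the $\Omega_k$ with $q_k=q$. On such an $\Omega_k$, define the components of $Z_{qj}$ by the conditions $\xi\in L_m$, $\xi\in L_{m+1}$, $\xi\in L_{m+2}$, where $m=n_{kj}$. Let their graphs be empty elsewhere. All these maps are piecewise polyhedral.

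The triples $Z_{q_kj}$ are flat at the points of $\Omega_k$. As before, Proposition 5 gives $H(0,s)=\mathbb R$ for $s>0$. So the right side of (4) is empty at $(\xi,s)=(0,0)$. But $0\in(I\cup E)(\xi,s)$ and $\ell s\in(D_\omega\cup E)(\xi,s)$ for all $(\xi,s)$. Hence the left side at $(0,0)$ contains $0$, and (4) fails. □
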